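# Distributed Feedback Voltage Control under Insufficient Reactive Power: Exponential Convergence to the Least-Violation Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyze OptDist-VC, the distributed voltage controller of Qu and Li, on a linearized radial network with constant loading and a smooth, strongly convex cost. Its convergence was known for strictly feasible loadings, with no rate. We show that under explicit and much larger step sizes, the unmodified controller (i) converges for every loading, feasible or not, to the cheapest injection among those of least squared voltage violation, (ii) converges exponentially, with a worst-case time constant that we determine up to an absolute factor on every network, and (iii) after a reduction of the step sizes, still converges exponentially under bounded measurement delays and, for feasible loadings, bounded communication delays. A two-bus example shows that small step sizes alone do not guarantee stability.

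## Nomenclature

### A. Parameters

- $X$, $Y$, $v^{par}$: reactance matrix, its inverse, and the voltage profile without control.
- $\underline q_i,\bar q_i,\underline v_i,\bar v_i$: capacity and voltage limits. $Q=\prod_i[\underline q_i,\bar q_i]$.
- $\kappa$: condition number of $X$.
- $\sigma$: smallest singular value among all nonsingular square submatrices of $X$.
- $\alpha,\beta,\gamma,c$: positive parameters of the controller.

### B. Variables and Functions

- $q$, $\hat q$, $v$: injected reactive power, virtual reactive power, and squared voltage magnitudes.
- $\xi$, $\lambda=(\underline\lambda,\bar\lambda)$: multipliers of the capacity and voltage limits.
- $f(q)$, $h(q)$: cost, and vector of voltage violations.

### C. Notations

- $\|\cdot\|$: Euclidean or spectral norm. $\|y\|_M^2=y^TMy$.
- $[\cdot]^+$, $\Pi$: projections onto the nonnegative orthant and onto $Q$.
- $N(q)$: normal cone of $Q$ at $q$.
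- $\mathrm{ST}_{b_1}^{b_2}(y)$: $y$ minus its projection onto $[b_1,b_2]$.

## I. Introduction

Inverters on a distribution feeder can regulate voltage by injecting reactive power, but their capacity is limited. Purely local rules can fail to find an acceptable operating point even when one exists [3]. This motivates feedback controllers that combine local measurements with messages between neighboring buses.

Qu and Li [1] proposed such a controller, OptDist-VC, which respects the capacity limits at every step. They proved that it converges to the optimal injection on the linearized model, provided the voltage limits can be met strictly and the step sizes are small [1, Theorem 2]. Magnússon, Qu and Li [2] later gave a dual method that also controls active power and tolerates communication delays. Their theorem assumes Slater's condition and a separable cost, and it states no rate. The nested controller of Zhan et al. [4] converges to a regularized solution when its inner loop is run to convergence.

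These guarantees leave three questions open. First, a controller cannot tell in advance whether the available reactive power suffices, and infeasible periods do arise in experiments [5]. Second, the speed of OptDist-VC is unknown, and its certified step sizes are extremely small. Simulations in [4] show slow tracking and oscillations. Third, its tolerance of delays is supported in [1] by simulation only.

*Our Contribution:* We address these questions for the unmodified controller, with the linear model, constant loading and cost assumptions of [1].

1. We remove the feasibility assumption. The injection first minimizes the squared voltage violation and then, among the minimizers, the cost (Theorem 2).
2. We prove exponential convergence with a time constant that depends on neither the loading nor the initial state. It is sharp up to an absolute factor, for every network and every admissible choice of step sizes (Proposition 3).
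3. Our step size region contains that of [1]. The certified voltage step size scales as $\kappa^{-1}$, whereas that of [1] is at most of order $\kappa^{-20}$ (Remark 1). Our condition on this step size cannot be dropped (Proposition 8).
4. With smaller steps, exponential convergence survives bounded time-varying measurement delays and, for feasible loadings, communication delays (Theorem 4).

We also note related work in optimization. Exponential stability of exact primal-dual dynamics is studied in [6], [7] under rank conditions and in [8] without them. On infeasible problems, the augmented Lagrangian method solves a closest feasible problem [9], [10], and primal-dual iterates drift along a ray [11]. These results do not cover OptDist-VC, whose multiplier update uses a gradient taken at the wrong point. This error can destabilize the loop. Yet it is also what makes the limit minimize the voltage violation exactly, although the capacity limits are dualized as well.

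Our Lyapunov function combines Krasovskii's squared velocity, used for primal-dual dynamics in [12], with a mixed potential in the spirit of Brayton and Moser [13]. The rate follows the error bound approach of Hoffman [14] and of Luo and Tseng [15]. Delay errors are charged to past increments, as in [16].

## II. Preliminaries: Power Flow Model and Problem Formulation

### A. Linearized branch flow model

Consider a tree with substation $0$, buses $1,\dots,n$, and line reactances $x_{ij}>0$. As in [1], we use the Simplified DistFlow model
$$v(q)=Xq+v^{par},\tag{1}$$
where $X_{ij}$ is twice the total reactance of the lines shared by the paths from $0$ to $i$ and from $0$ to $j$. The loading $v^{par}$ is constant and unknown to the controller. The following fact is standard (cf. [1, Proposition 1]).

**Proposition 1.** *$X$ is positive definite, and $(Yy)_i=\sum_{j\sim i}(y_i-y_j)/(2x_{ij})$, where the sum runs over the neighbors of $i$ and $y_0=0$.*

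### B. Problem formulation

Let $\underline q_i<\bar q_i$ and $\underline v_i\le\bar v_i$. Define
$$A=\begin{bmatrix}-X\\X\end{bmatrix},\qquad b=\begin{bmatrix}v^{par}-\underline v\\ \bar v-v^{par}\end{bmatrix},\qquad h(q)=[Aq-b]^+ .$$
Then $\|h(q)\|^2=\sum_i\operatorname{dist}(v_i(q),[\underline v_i,\bar v_i])^2$. The cost is $f(q)=\sum_if_i(q_i)+\frac d2q^TXq$ with $d\ge0$.

**Assumption 1.** $f$ is differentiable, $\mu$-strongly convex and $l$-smooth on $\mathbb R^n$.

Fix constants $\mu',l'>0$ such that
$$\mu'\|y-y'\|_X^2\le\langle y-y',\nabla f(y)-\nabla f(y')\rangle\le l'\|y-y'\|_X^2\qquad\text{for all }y,y'.$$
The *default* values $\mu'=\mu/\|X\|$ and $l'=l\|Y\|$ always qualify. Any valid choice satisfies $\mu'\le l'$ and $\mu'\|X\|\le l$.

We call the loading *feasible* if $h(q)=0$ for some $q\in Q$. For an arbitrary loading, the control target is
$$q^*=\arg\min_{q\in\mathcal S}f(q),\qquad\mathcal S=\arg\min_{q\in Q}\|h(q)\|^2.\tag{2}$$
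All points of $\mathcal S$ have the same violation vector $h^*$, namely the least-norm point of the convex set $\{h:h\ge Aq-b\text{ for some }q\in Q\}$. Hence $\mathcal S=\{q\in Q:Aq\le b+h^*\}$ is a nonempty polytope and $q^*$ is unique. For a feasible loading, $h^*=0$ and (2) is the problem solved in [1].

## III. Distributed Voltage Controller

We recall OptDist-VC from [1]. The initial state is arbitrary, subject to $\lambda(0)\ge0$ and $q(0)=\Pi(\hat q(0))$. Write $s_i(t)=\mathrm{ST}_{c\underline q_i}^{c\bar q_i}(\xi_i(t)+c\hat q_i(t))$.

**Step 1 (Measuring):** Bus $i$ reads $v_i(t)=v_i(q(t))$.

**Step 2 (Calculating):** It updates
$$\begin{aligned}
\hat q_i(t+1)&=\hat q_i(t)-\alpha\Big\{\bar\lambda_i(t)-\underline\lambda_i(t)+d\hat q_i(t)+\sum_jY_{ij}\big[f_j'(\hat q_j(t))+s_j(t)\big]\Big\},\\
\xi_i(t+1)&=\xi_i(t)+\beta\,(s_i(t)-\xi_i(t))/c,\\
\bar\lambda_i(t+1)&=[\bar\lambda_i(t)+\gamma(v_i(t)-\bar v_i)]^+,\\
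\underline\lambda_i(t+1)&=[\underline\lambda_i(t)+\gamma(\underline v_i-v_i(t))]^+.
\end{aligned}\tag{3}$$

**Step 3 (Injecting Reactive Power):** It injects $q_i(t+1)$, the projection of $\hat q_i(t+1)$ onto $[\underline q_i,\bar q_i]$.

**Step 4 (Communicating):** It sends $f_i'(\hat q_i(t+1))+s_i(t+1)$ to its neighbors.

By Proposition 1 only neighbors communicate, and by Step 3 the capacity limits always hold. Our main result describes the limit and the speed.

**Theorem 2.** *Let Assumption 1 hold, let $c>0$, and suppose*
$$\alpha\le\frac1{4(l'+c\|Y\|)},\qquad\beta\le\min\Big\{\frac c2,\frac{\mu'}{40\|Y\|}\Big\},\qquad\gamma\|X\|^2\le\min\Big\{\frac\beta8,\frac{\alpha\mu\mu'}{64}\Big\}.\tag{4}$$
*Define*
$$T=\frac l{\gamma\sigma^2}+\frac c\beta .$$

*(a) For every loading and every initial state, there is a constant $C$ such that*
$$\|q(t)-q^*\|\le Ce^{-t/(64T)}\qquad\text{for all }t\ge0.$$

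*(b) If the loading is feasible, $\hat q(0)\in Q$, $\xi(0)=0$ and $\lambda(0)=0$, then*
$$\sum_{t=0}^\infty\|h(q(t))\|^2\le\frac{8\|h(q(0))\|^2}{\alpha\mu'}+\frac4\gamma\Big(f(q^*)-f(q(0))+\frac2{\mu'}\|\nabla f(q(0))\|_Y^2\Big).$$

*(c) If the loading is feasible, then $\sup_t\|\hat q(t)-q^*\|\to0$ as the initial state tends to any equilibrium of (3).*

The constant $C$ in (a) depends on the problem data and the initial state. Part (b) bounds the whole transient, and it involves neither $\sigma$ nor a feasibility margin. The next result shows that $T$ is the true worst-case time constant, up to an absolute factor.

**Proposition 3.** *Fix any network, any limits with $\underline v_i<\bar v_i$, any $0<\mu\le l$, and any parameters satisfying (4) with the default $\mu',l'$. There exist a cost satisfying Assumption 1, a feasible loading and an initial state such that $\|q(t)-q^*\|\ge Ce^{-5t/T}$ for all $t$, with $C>0$.*

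We next allow delays. At time $t$, bus $i$ uses messages that are at most $\min(t,\tau_c)$ steps old and a voltage measurement that is at most $\min(t,\tau_m)$ steps old. The delays may vary arbitrarily with time, bus and link.

**Theorem 4.** *Let Assumption 1 hold and let $(\alpha_0,\beta_0,\gamma_0)$ satisfy (4). There is $\varepsilon_0\in(0,1]$, independent of the loading, the limits and the delays, with the following property. Suppose that the loading is feasible or that $\tau_c=0$, and let*
$$(\alpha,\beta,\gamma)=\varepsilon(\alpha_0,\beta_0,\gamma_0),\qquad0<\varepsilon\le\frac{\varepsilon_0}{1+\tau_c+\tau_m^2}.$$
*Then every trajectory of the delayed controller satisfies $\|q(t)-q^*\|\le Ce^{-\varepsilon_0\varepsilon t}$ for some $C$.*

Table I compares these results with the closest earlier theorems. All of them concern the linearized model.

**Table I. Comparison with related guarantees.**

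| Result | Controller | Loading | Speed | Delays |
|---|---|---|---|---|
| [1, Theorem 2] | OptDist-VC | Strictly feasible | No rate | None |
| [2, Theorem 1] | Dual ascent | Strictly feasible | No rate | Communication |
| Theorem 2 | OptDist-VC | Arbitrary | Exponential, sharp order | None |
| Theorem 4 | OptDist-VC | Arbitrary | Exponential | Measurement |
| Theorem 4 | OptDist-VC | Feasible | Exponential | Both |

**Remark 1.** All step sizes certified in [1, Remark 6] satisfy (4), and they obey $\gamma\|X\|^2<10^{-9}\mu(\mu/l)^{12}\kappa^{-20}$ (Appendix H). With $c=l$, condition (4) admits
$$\alpha=\frac1{8l\|Y\|},\qquad\beta=\frac\mu{40\kappa},\qquad\gamma\|X\|^2=\frac{\mu^2}{512\,l\kappa}.$$

**Remark 2.** The proof of Theorem 2 also shows that $\hat q(t)-q(t)$ converges to $e^*=-(\gamma/\beta)A^Th^*$, and that $\xi(t)-t\beta e^*$ and $\lambda(t)-t\gamma h^*$ converge. The vector $e^*$ is nonzero exactly when the loading is infeasible. In that case the multipliers wind up at a constant speed while the physical variables settle. The messages then grow without bound, which is why Theorem 4 excludes communication delays for infeasible loadings.

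## IV. Rationale Behind the Analysis

### A. OptDist-VC as an inexact primal-dual algorithm

Write $x=\hat q$. To each state $z=(x,\xi,\lambda)$ with $\lambda\ge0$, attach
$$\begin{gathered}
q=\Pi(x),\qquad e=x-q,\qquad p=\Pi(x+\xi/c),\qquad r=x-p,\qquad s=\xi+cr,\\
g=\nabla f(x)+s+A^T\lambda,\qquad G=Aq-b,\qquad\nu=[-G-\lambda/\gamma]^+,\qquad k=G+\nu.
\end{gathered}$$
This $s$ agrees with that of Section III. We have $e\in N(q)$, $s\in N(p)$, $\lambda+\gamma k=[\lambda+\gamma G]^+$ and $\langle\nu,\lambda+\gamma k\rangle=0$. The update (3) becomes
$$z(t+1)=z(t)+(-\alpha Yg,\ \beta r,\ \gamma k).\tag{5}$$

An exact primal-dual method would use $Ax-b$ in place of $G$, so the gradient error is $Ae$. The proof in [1] makes this error small by letting $(x,\xi)$ equilibrate much faster than $\lambda$. We instead bound it by the current increment of $\xi$.

Put $e^*=-(\gamma/\beta)A^Th^*$, $x^*=q^*+e^*$ and $\nu^*=b+h^*-Aq^*\ge0$. Denote the deviations by
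$$\tilde x=x-x^*,\qquad\tilde e=e-e^*,\qquad\tilde r=r-e^*,\qquad\tilde k=k-h^*.$$
The definitions give
$$\beta e^*+\gamma A^Th^*=0,\qquad\langle h^*,\nu^*\rangle=0,\qquad\tilde x=\tilde r+p-q^*,\qquad A\tilde x=\nu^*+\tilde k-\nu+A\tilde e.\tag{6}$$
Let $J_0=\beta\langle e^*,q^*-p\rangle$ and $J=J_0+\langle\nu,\lambda+\gamma h^*\rangle$.

**Lemma 5.** *(a) $e^*\in N(q^*)$, and there are $s^\circ\in N(q^*)$ and $\lambda^\circ\ge0$ with*
$$\nabla f(x^*)+s^\circ+A^T\lambda^\circ=0,\qquad\langle\lambda^\circ,\nu^*\rangle=0.\tag{7}$$
*(b) At every state, $0\le J_0\le J$ and $\beta\|\tilde e\|^2\le\beta\|\tilde r\|^2+2J_0$.*

Part (a) says that evaluating the cost at $q+e^*$ instead of $q$ does not move its minimizer over $\mathcal S$. The proof uses the radial structure.

### B. Algorithm analysis

Let $\theta=\alpha\mu'/2$ and $\Lambda^*=f(x^*)+\frac c2\|e^*\|^2$. Define
$$\begin{aligned}
E&=\alpha\|g\|_Y^2+\beta\|\tilde r\|^2+\gamma\|\tilde k\|^2+2J,\\
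\Lambda&=f(x)+\langle\xi,\tilde r\rangle+\tfrac c2\|r\|^2+\langle\lambda,A\tilde x-\nu^*\rangle-J_0,\\
\Psi&=E+\theta(\Lambda^*-\Lambda).
\end{aligned}$$
Here $E$ measures the velocity relative to the drift $(0,\beta e^*,\gamma h^*)$, and $\Lambda$ is a shifted augmented Lagrangian. The Lyapunov function is $\Psi$.

To cover delays, we consider a general step $z\mapsto z+(a,\beta r,m)$ with $\lambda+m\ge0$. We write $\Delta$ for the change of any quantity over this step, and set
$$\begin{gathered}
\delta_a=a+\alpha Yg,\qquad\delta_m=m-\gamma k,\qquad\tilde m=m-\gamma h^*,\\
P=\|a\|_X^2/\alpha,\qquad S=\beta\|\tilde r\|^2+\|\tilde m\|^2/\gamma,\qquad\hat E=P+S+2J.
\end{gathered}$$
For the step (5), $\delta_a=0$, $\delta_m=0$ and $\hat E=E$.

**Lemma 6.** *Under (4), $\Psi\ge\frac34E$ and $\Delta\Psi\le-\frac\theta4\hat E+\mathcal R$, where*
$$\mathcal R=\big\langle\delta_a,\,2\Delta g-\tfrac\theta\alpha Xa\big\rangle+\big\langle\delta_m,\,\tfrac\theta\gamma\tilde m-2\Delta G+(2+\theta)\nu\big\rangle.$$

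**Lemma 7.** *Let (4) hold.*

*(a) There is $C$, independent of the state, such that $\|\tilde x\|^2\le C(\sqrt E+E)$.*

*(b) If $s\in N(q^*)$ and $\langle\lambda,\nu^*\rangle=0$, then $\|\tilde x\|^2\le9lE/(\mu\gamma\sigma^2)$ and $\Psi\le8\theta TE$.*

Lemmas 6 and 7(a) give convergence. After finitely many steps the hypotheses of Lemma 7(b) hold, and $\Psi$ then decays geometrically. The proofs are in the Appendix.

## V. Case Study

We study one small feeder analytically. Take the line $0$–$1$–$2$ and a parameter $\varpi>0$, with
$$X=\begin{bmatrix}1&1\\1&1+\varpi\end{bmatrix},\qquad f(q)=\frac{\varpi^2}2\|q\|^2,\qquad c=\varpi^2,\qquad Q=[-1,1]\times[-3,3].$$
Choose the voltage limits so that the lower limit at bus 1 reads $q_1+q_2\ge3$ and the other three hold strictly on $Q$. This instance satisfies all the assumptions of [1]. Its optimum is $q^*=(1,2)$. The corresponding equilibrium of (3) has $\xi_1=\varpi^2$, $\underline\lambda_1=2\varpi^2$, and all other multipliers zero.

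**Proposition 8.** *There are $\varpi,\delta>0$ such that the following holds for all sufficiently small $\varepsilon>0$. With $(\alpha,\beta,\gamma)=\varepsilon(1,\varpi,1)$, every neighborhood of this equilibrium contains an initial state for which $\sup_t\|\hat q(t)-q^*\|\ge\delta$.*

For small $\varepsilon$ the first two conditions in (4) hold, and the third fails by a factor independent of $\varepsilon$. So in Theorem 2(c), the bound on $\gamma$ cannot be relaxed by more than an absolute factor, however small the steps are. We do not claim that (4) is the exact stability region of each network.

## VI. Conclusion

On linearized radial networks with constant loading and a smooth, strongly convex cost, OptDist-VC with step sizes (4) converges exponentially to the cheapest injection of least voltage violation. Its worst-case time constant is of order $l/(\gamma\sigma^2)+c/\beta$. Future work includes the nonlinear power flow model and the recovery from windup when an infeasible loading ends.

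## Appendix

Throughout, $\Gamma=\gamma\|A\|^2=2\gamma\|X\|^2$. Condition (4) gives
$$\alpha\mu'\le\tfrac14,\qquad\Gamma\le\beta/4,\qquad\Gamma\le\mu\theta/16\le\mu/128.\tag{8}$$

### A. Proof of Lemma 5

**Proof of (a).** The gradient of $\frac12\|h\|^2$ at any $q\in\mathcal S$ is $A^Th^*$. Hence $e^*\in N(q)$ for every $q\in\mathcal S$. It suffices to show that $f(q+e^*)-f(q)$ is constant on $\mathcal S$. Indeed, $q^*$ then minimizes $f(\cdot+e^*)$ over the polytope $\mathcal S$, and (7) is the KKT condition of that problem.

Take $q,q'\in\mathcal S$. Put $y=e^*$ and $w=X(q-q')$, with $y_0=w_0=0$. If $y_i\ne0$, then $q_i$ and $q_i'$ lie at the same capacity limit. If $(Yy)_i\ne0$, then $h^*$ has a positive entry at bus $i$, so $v_i(q)=v_i(q')$. Therefore
$$y_i(Yw)_i=0,\qquad w_i(Yy)_i=0\qquad\text{for all }i.$$
Sum the difference of these identities over the subtree below a line $(i,j)$. By Proposition 1, the contributions of the internal lines cancel. What remains is
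$$y_iw_j=y_jw_i\qquad\text{for every line }(i,j).$$

Suppose $I=\{i:y_iw_i\ne0\}$ is nonempty. Choose $i\in I$ with $|y_i|$ maximal and, among these, closest to the substation. Every neighbor $j$ with $y_j\ne0$ lies in $I$, so $|y_j|\le|y_i|$ for all neighbors. Since $w_i\ne0$, we have $(Yy)_i=0$, so $y_i$ is an average of the neighboring values with positive weights. All these values thus equal $y_i$. The parent of $i$ then lies in $I$ and contradicts the choice of $i$.

Hence $\langle e^*,X(q-q')\rangle=0$. Now
$$f(q+e^*)-f(q)=\sum_{i:e_i^*\ne0}\big[f_i(q_i+e_i^*)-f_i(q_i)\big]+d\langle e^*,Xq\rangle+\tfrac d2\|e^*\|_X^2,$$
and every term is constant on $\mathcal S$.

**Proof of (b).** $J_0\ge0$ because $e^*\in N(q^*)$, and $J\ge J_0$ because $\nu,\lambda,h^*\ge0$. Since $\tilde r=\tilde e+(q-p)$,
$$\|\tilde r\|^2\ge\|\tilde e\|^2+2\langle e,q-p\rangle-2\langle e^*,q-p\rangle.$$
Finally, $\langle e,q-p\rangle\ge0$ and $\langle e^*,q-p\rangle\le\langle e^*,q^*-p\rangle=J_0/\beta$. ∎

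### B. Proof of Lemma 6

**Lower bound.** Substituting $\xi=s-cr$ and using (6) gives
$$\Lambda^*-\Lambda=D_f-\langle g,\tilde x\rangle+\langle s,p-q^*\rangle+\langle\lambda,\nu^*\rangle+\tfrac c2\|\tilde r\|^2+J_0,\tag{9}$$
where $D_f=f(x^*)-f(x)+\langle\nabla f(x),\tilde x\rangle\ge\frac{\mu'}2\|\tilde x\|_X^2$. The last four terms of (9) are nonnegative. So $\theta(\Lambda^*-\Lambda)\ge-\theta\|g\|_Y^2/(2\mu')\ge-E/4$.

**Change of $E$.** We have $\gamma\|k\|^2+2\langle\nu,\lambda\rangle=\gamma\|G\|^2-\gamma\|\nu\|^2$. By (6), we also have $\gamma\langle G,h^*\rangle=\gamma\|h^*\|^2-\beta\langle q-q^*,e^*\rangle$. Expanding $E$ therefore yields
$$E=\alpha\|g\|_Y^2+\beta\|r\|^2+\gamma\|G\|^2-\gamma\|\nu\|^2-2\beta\langle e^*,e\rangle+\text{const}.$$
The term $\gamma\|\nu\|^2$ is a convex function of $\lambda+\gamma G$ with gradient $-2\nu$. Hence
$$\Delta E\le2\langle\alpha Yg,\Delta g\rangle+2\langle\beta r,\Delta r\rangle+2\langle\gamma k,\Delta G\rangle+2\langle\nu,m\rangle-2\beta\langle e^*,\Delta e\rangle+Z,$$
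where $Z=\alpha\|\Delta g\|_Y^2+\beta\|\Delta r\|^2+\gamma\|\Delta G\|^2$.

Substitute $\alpha Yg=\delta_a-a$, $\gamma k=m-\delta_m$ and $\Delta g=\Delta\nabla f+\Delta s+A^Tm$. Note that $\langle\nu,m\rangle=\langle\nu,\delta_m\rangle-\langle\nu,\lambda\rangle\le\langle\nu,\delta_m\rangle$. We also have
$$a=\Delta p+\Delta r=\Delta q+\Delta e,\qquad\Delta s=\beta r+c\Delta r,\qquad\langle\Delta s,\Delta p\rangle\ge0,$$
the last by monotonicity of the normal cone. These give
$$\begin{aligned}
-\langle a,\Delta s\rangle+\langle\beta r,\Delta r\rangle&\le-c\|\Delta r\|^2,\\
-\langle a,A^Tm\rangle+\langle m,\Delta G\rangle-\beta\langle e^*,\Delta e\rangle&=-\langle\Delta e,A^T\tilde m\rangle.
\end{aligned}$$
With $B=\langle a,\Delta\nabla f\rangle$ and $\mathcal R_1=2\langle\delta_a,\Delta g\rangle+2\langle\delta_m,\nu-\Delta G\rangle$, we obtain
$$\Delta E\le-2B-2c\|\Delta r\|^2-2\langle\Delta e,A^T\tilde m\rangle+Z+\mathcal R_1.\tag{10}$$

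By (6), $\Delta g=(\Delta\nabla f+c\Delta r)+(\beta\tilde r+A^T\tilde m)$. Cocoercivity gives $\|\Delta\nabla f\|_Y^2\le l'B$. By Cauchy–Schwarz, (4) and (8),
$$\begin{aligned}
\alpha\|\Delta g\|_Y^2&\le2\alpha(l'+c\|Y\|)(B+c\|\Delta r\|^2)+2\alpha\|Y\|(\beta+\Gamma)S\\
&\le\tfrac12(B+c\|\Delta r\|^2)+\tfrac\theta8S.
\end{aligned}$$
Next, $\langle\Delta q,\Delta e\rangle\ge0$ implies $\|\Delta q\|^2+\|\Delta e\|^2\le\|a\|^2\le B/\mu$. Also $\|A^T\tilde m\|^2\le\Gamma S$. So
$$\gamma\|\Delta G\|^2-2\langle\Delta e,A^T\tilde m\rangle\le\Gamma\|\Delta q\|^2+\tfrac\mu2\|\Delta e\|^2+\tfrac{2\Gamma}\mu S\le\tfrac12B+\tfrac\theta8S.$$
Insert these bounds in (10), and use $\beta\le c/2$ and $B\ge\mu'\|a\|_X^2=2\theta P$. The result is
$$\Delta E\le-2\theta P+\tfrac\theta4S+\mathcal R_1.\tag{11}$$

**Change of $\Lambda$.** Since $s\in N(p)$, we have $\langle s,\Delta r\rangle\ge\langle s,a\rangle$. Expanding each term of $\Lambda$ and using strong convexity,
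$$\begin{aligned}
\Delta\Lambda\ge{}&\langle g,a\rangle+\tfrac\mu2\|a\|^2+\tfrac c2\|\Delta r\|^2+\beta\langle r,\tilde r+\Delta r\rangle\\
&+\langle m,A\tilde x-\nu^*+Aa\rangle+\beta\langle e^*,\Delta p\rangle.
\end{aligned}$$
Split $r=\tilde r+e^*$ and $m=\tilde m+\gamma h^*$. By (6), the parts carrying $e^*$ and $h^*$ add up to $\beta\langle e^*,\tilde r-\tilde x\rangle=J_0$. Moreover,
$$\begin{aligned}
\langle g,a\rangle&=-P+\langle\delta_a,Xa\rangle/\alpha,\\
\langle\tilde m,A\tilde x-\nu^*\rangle&=\|\tilde m\|^2/\gamma+(J-J_0)+\langle\tilde m,A\tilde e\rangle-\langle\delta_m,\tilde m/\gamma+\nu\rangle.
\end{aligned}$$
With $\mathcal R_2=\langle\delta_m,\tilde m/\gamma+\nu\rangle-\langle\delta_a,Xa\rangle/\alpha$, this gives
$$\begin{aligned}
\Delta\Lambda\ge{}&-P+S+J-\mathcal R_2+\langle\tilde m,A\tilde e\rangle\\
&+\big[\beta\langle\tilde r,\Delta r\rangle+\tfrac c2\|\Delta r\|^2\big]+\big[\langle A^T\tilde m,a\rangle+\tfrac\mu2\|a\|^2\big].
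\end{aligned}$$
Since $\beta\le c/2$ and $\Gamma\le\mu/2$, the two brackets sum to at least $-S/4$. Lemma 5(b) and $\Gamma\le\beta/4$ give
$$|\langle\tilde m,A\tilde e\rangle|\le\tfrac14\big(\|\tilde m\|^2/\gamma+\beta\|\tilde e\|^2\big)\le\tfrac14(S+2J).$$
Thus $\Delta\Lambda\ge-P+\frac12(S+J)-\mathcal R_2$. Combining this with (11),
$$\Delta\Psi\le-\theta P-\tfrac\theta4S-\tfrac\theta2J+\mathcal R_1+\theta\mathcal R_2\le-\tfrac\theta4\hat E+\mathcal R.\qquad∎$$

### C. Proof of Lemma 7

**Proof of (a).** Here $C$ denotes constants independent of the state. The norms of $g,\tilde r,\tilde k,\tilde e$ are at most $C\sqrt E$.

Hoffman's theorem [14] states that the distance from a point $y$ to a nonempty polyhedron $\{y':My'\le u\}$ is at most $C_M\|[My-u]^+\|$, where $C_M$ depends only on $M$. The polyhedron
$$\{y:\ y-r\in Q,\ A(y-x)\le\nu\}$$
contains $x$. By (6), $x^*-r=q^*-\tilde r$ and $A(x^*-x)-\nu\le-\tilde k-A\tilde e$. So the polyhedron contains a point $y$ with $\|y-x^*\|\le C\sqrt E$. For this point,
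$$\langle\nabla f(x),x-y\rangle=\langle g,x-y\rangle+\langle s,y-x\rangle+\langle\lambda,A(y-x)\rangle\le\langle g,x-y\rangle+E/2,$$
because $\langle s,(y-r)-p\rangle\le0$ and $\langle\lambda,\nu\rangle\le E/2$.

For a fixed solution of (7), the identities (6) give
$$-\langle\nabla f(x^*),\tilde x\rangle\le\langle s^\circ,\tilde r\rangle+\langle\lambda^\circ,\tilde k+A\tilde e\rangle\le C\sqrt E.$$
Also $\langle\nabla f(x),y-x^*\rangle\le C(1+\|\tilde x\|)\sqrt E$. Adding the three bounds gives $\mu\|\tilde x\|^2\le C(\sqrt E+E+\|\tilde x\|\sqrt E)$, which implies (a).

**Proof of (b).** We first make Hoffman's constant explicit. Let $\chi=\|X\|/\sigma\ge1$ and $H=\sqrt3\,\chi$. Let $M$ be any matrix whose columns are, up to sign, columns of $[\,I,\ X/\|X\|\,]$.

*If $u$ is supported on linearly independent columns of $M$, then $\|u\|\le H\|Mu\|$.* To see this, complete those columns to a basis with unit vectors. Let $F$ be the set of coordinates whose unit vectors are not in the basis, and put $y=Mu$. The coefficients of the columns of $X/\|X\|$ solve a nonsingular square system on the rows $F$, so their norm is at most $\chi\|y_F\|$. The remaining coefficients have norm at most $\|y_{F^c}\|+\chi\|y_F\|$. Hence $\|u\|^2\le(1+2\chi^2)\|y\|^2\le H^2\|y\|^2$.

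*If $w\ge0$ and $\mathcal W=\{w'\ge0:Mw'=y\}$ is nonempty, then $\operatorname{dist}(w,\mathcal W)\le H\|Mw-y\|$.* To see this, take $H'>H$ and let $w^\circ$ minimize $\|w'-w\|+H'\|Mw'-y\|$ over $w'\ge0$. Suppose $Mw^\circ\ne y$, and pick $w''\in\mathcal W$. Carathéodory's theorem gives $u$ with $Mu=y-Mw^\circ$, supported on independent columns, whose nonzero entries have the signs of $w''-w^\circ$. A short step from $w^\circ$ along $u$ stays nonnegative and lowers the objective, a contradiction. So $w^\circ\in\mathcal W$ and $\|w^\circ-w\|\le H'\|Mw-y\|$. Now let $H'\downarrow H$.

Let $\phi=\nabla f(x)-\nabla f(x^*)$ and $B_*=\langle\phi,\tilde x\rangle$. By hypothesis, $(s,\lambda)$ meets the sign and support conditions of (7), and $\nabla f(x^*)+s+A^T\lambda=g-\phi$. Apply the last claim to the vector of those entries $|s_i|$ and $\|X\|\lambda_j$ that are allowed to be nonzero. This gives a solution of (7) with
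$$\|s-s^\circ\|^2+\|X\|^2\|\lambda-\lambda^\circ\|^2\le H^2\|g-\phi\|^2.$$
By (6), monotonicity of $N$, and $\langle\lambda^\circ,\nu\rangle\ge0$,
$$\begin{aligned}
B_*-\langle g,\tilde x\rangle&=-\langle s-s^\circ,\tilde x\rangle-\langle\lambda-\lambda^\circ,A\tilde x\rangle\\
&\le-\langle s-s^\circ,\tilde r\rangle-\langle\lambda-\lambda^\circ,\tilde k+A\tilde e\rangle+\langle\lambda,\nu\rangle.
\end{aligned}$$
Lemma 5(b) and (8) give
$$\|\tilde r\|^2+\frac{\|\tilde k+A\tilde e\|^2}{\|X\|^2}\le\|\tilde r\|^2+4\|\tilde e\|^2+\frac{2\|\tilde k\|^2}{\|X\|^2}\le\frac{4E}\Gamma.$$

Put $U=lH^2E/\Gamma=3lE/(2\gamma\sigma^2)$. By (8), $E/(\alpha\mu')\le U/96$. Consequently
$$E\le U/384,\qquad\|g\|_Y^2\le\mu'U/96,\qquad\|g\|^2\le\|X\|\|g\|_Y^2\le lU/96.$$
Since $\|\phi\|^2\le lB_*$, we conclude that
$$B_*-\langle g,\tilde x\rangle\le2\sqrt{U/l}\,(\|g\|+\|\phi\|)+E/2\le2\sqrt{UB_*}+U/4.$$
Also $|\langle g,\tilde x\rangle|\le\|g\|_Y\sqrt{B_*/\mu'}\le\frac18\sqrt{UB_*}$. Solving the resulting quadratic inequality gives $\sqrt{B_*}\le\frac94\sqrt U$. Hence $\mu\|\tilde x\|^2\le B_*\le6U$, which is the first assertion, and $B_*-\langle g,\tilde x\rangle\le\frac{19}4U$.

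In (9) we now have $D_f\le B_*$, $\langle s,p-q^*\rangle=0$ and $\langle\lambda,\nu^*\rangle=0$. Therefore
$$\frac\Psi\theta\le\frac E\theta+\frac{19}4U+\frac{cE}{2\beta}+\frac E2\le5U+\frac{cE}{2\beta}\le8TE.\qquad∎$$

### D. Proof of Theorem 2

By Lemma 6, $\Psi(t+1)\le\Psi(t)-\frac\theta4E(t)$ and $\Psi\ge0$. Hence
$$\sum_{t\ge0}E(t)\le4\Psi(0)/\theta.\tag{12}$$

**Proof of (a).** By (12) and Lemma 7(a), $x(t)\to x^*$. Since $\Pi(x^*)=q^*$, we have $\|q-q^*\|\le\|\tilde x\|$, so $q(t)\to q^*$. By (6), $p(t)\to q^*$ as well.

Since $Q$ is a box, eventually $s(t)\in N(p(t))\subseteq N(q^*)$. If $\nu_j^*>0$, then $G_j(t)\to-\nu_j^*<0$, so $\lambda_j(t)$ reaches zero and stays there. Thus Lemma 7(b) applies for all large $t$, and
$$\Psi(t+1)\le\Big(1-\frac1{32T}\Big)\Psi(t).$$
Since $E\le\frac43\Psi$, the first bound of Lemma 7(b) proves (a). The increments $\beta\tilde r$ and $\gamma\tilde k$ of $\xi(t)-t\beta e^*$ and $\lambda(t)-t\gamma h^*$ also decay geometrically, which justifies Remark 2.

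**Proof of (b).** Since $k=\max(G,-\lambda/\gamma)$ entrywise, $h(q)=[k]^+$. With $h^*=0$, this gives $\gamma\|h(q)\|^2\le E$. The stated initialization gives
$$\Psi(0)=\alpha\|\nabla f(q(0))\|_Y^2+\gamma\|h(q(0))\|^2+\theta\big(f(q^*)-f(q(0))\big).$$
Now apply (12).

**Proof of (c).** At an equilibrium, $g$, $r$ and $k$ vanish, so $E=0$. Lemma 7(a) and (6) give $x=p=q^*$ and $\nu=\nu^*$. Lemma 7(b) then gives $\Psi=0$. The claim follows from the continuity of $\Psi$, the bound $E(t)\le\frac43\Psi(0)$, and Lemma 7(a). ∎

### E. Proof of Proposition 3

Let $\omega_0=2/\max\{l/(\gamma\sigma^2),\,c/\beta\}\le4/T$. By (4), $T\ge256$ and $\omega_0\|X\|/\alpha\le l/32$.

If $l/(\gamma\sigma^2)\ge c/\beta$, choose index sets $I,F$ such that $X_{IF}$ is a nonsingular square submatrix with least singular value $\sigma$. Otherwise let $I=F=\emptyset$. Let $D$ be the coordinate projection onto $F^c$, and let $X_I$ consist of the columns of $X$ indexed by $I$. Define
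$$M(\omega)=\frac{\omega^2}\alpha X-\omega(l\,\mathrm{Id}+cD)+\beta D+\gamma X_IX_I^T.$$

The matrix $M(0)$ is positive definite. In the first case, take a unit vector $y$ supported on $F$ with $\|X_I^Ty\|=\sigma$. In the second case, take any unit vector. In both cases,
$$y^TM(\omega_0)y\le\omega_0(l/32-l/2)<0.$$
By continuity there are $\omega\in(0,\omega_0)$ and a new vector $y\ne0$ with $M(\omega)y=0$.

We now build the instance.

- For $i\in F$, let $q_i^*$ be interior and $\xi_i^\circ=0$.
- For $i\notin F$, let $(q_i^*,\xi_i^\circ)=(\bar q_i,1)$ if $y_i\le0$, and $(\underline q_i,-1)$ otherwise.
- Choose $v^{par}$ so that $v_i(q^*)=\bar v_i$ for $i\in I$ and all other voltage limits are slack.
- Let $d=0$ and $f(q)=\frac l2\|q-q^*\|^2-\langle\xi^\circ+X_I\mathbf 1,q\rangle$.

The KKT conditions show that $q^*$ is optimal. For small $\eta>0$, put $\eta_t=\eta(1-\omega)^t$ and
$$x(t)=q^*+\eta_ty,\qquad\xi(t)=\xi^\circ-\eta_t\frac\beta\omega Dy,\qquad\bar\lambda_I(t)=\mathbf 1-\eta_t\frac\gamma\omega X_I^Ty,$$
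with all other voltage multipliers zero. The choice of signs ensures $x(t)\in Q$, so $q=x$. Moreover $r=\eta_tDy$, and $M(\omega)y=0$ gives $g=\eta_t\omega Xy/\alpha$. Hence this sequence solves (5). Finally, $\omega<4/T\le1/64$ implies $(1-\omega)^t\ge e^{-5t/T}$. ∎

### F. Proof of Theorem 4

The scaled step sizes satisfy (4). Let $\tau=1+\tau_c+\tau_m^2$, so that $\varepsilon\tau\le1$. Below, $C$, $C_1$ and $c_1,c_2,c_3$ are positive constants independent of $\varepsilon$, the delays, the limits, the loading and the state. Note that $\theta/\alpha$, $\theta/\gamma$ and $\theta T$ do not depend on $\varepsilon$.

Set $\eta_t=\|a\|^2+\|\beta\tilde r\|^2+\|\tilde m\|^2$ at step $t$, and $\eta_t=0$ for $t<0$. Then $\eta_t\le C\varepsilon\hat E(t)$, so $\frac\theta8\hat E(t)\ge c_1\eta_t$. Let $w_i=1+\tau_m$ for $i\le\tau_m$ and $w_i=1$ otherwise. Put
$$D_t=\sum_{i=1}^\tau w_i\eta_{t-i},\qquad W_i=\sum_{j=i}^\tau w_j\le2\tau.$$

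Let $G'$ be the delayed version of $G$. By Cauchy–Schwarz,
$$\|G'-G\|^2\le C\tau_m\sum_{i=1}^{\tau_m}\eta_{t-i}\le CD_t.$$
Since $\delta_m=[\lambda+\gamma G']^+-[\lambda+\gamma G]^+$, we get $\|\delta_m\|^2\le C\varepsilon^2D_t$. If $\nu_j>0$, then $(\delta_m)_j=\gamma[G_j'-G_j-\nu_j]^+$. Hence
$$0\le\langle\nu,\delta_m\rangle\le\tfrac\gamma4\|G'-G\|^2\le C\varepsilon D_t.$$

If $\tau_c=0$, then $\delta_a=0$. Otherwise the loading is feasible, so $\eta_t=\|z(t+1)-z(t)\|^2$. The messages and $g$ are Lipschitz functions of $z$, so $\|\delta_a\|^2\le C\varepsilon^2\tau D_t$ and $\|\Delta g\|^2\le C\eta_t$. In both cases,
$$\mathcal R\le C\varepsilon\sqrt{\tau D_t\eta_t}+C\varepsilon D_t\le C_1\varepsilon(\tau\eta_t+D_t).$$

Define $\Phi(t)=\Psi(t)+2C_1\varepsilon\sum_{i=1}^\tau W_i\eta_{t-i}$. In one step, the sum changes by $W_1\eta_t-D_t$. Lemma 6 therefore gives
$$\Delta\Phi\le-\tfrac\theta8\hat E-C_1\varepsilon D_t-(c_1-5C_1\varepsilon\tau)\eta_t.$$
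Take $\varepsilon_0\le c_1/(5C_1)$. Since
$$E\le2\hat E+C(\|\delta_a\|^2+\|\delta_m\|^2)/\varepsilon\le2\hat E+CD_t,$$
we obtain $\Delta\Phi\le-c_2\varepsilon(E+D_t)$.

As $\Phi\ge0$, it follows that $E(t)\to0$. The argument of Appendix D, with $G'$ in place of $G$, shows that Lemma 7(b) applies for all large $t$. Then $\Phi\le8\theta TE+4C_1\varepsilon\tau D_t\le C(E+D_t)$, and so $\Phi(t+1)\le(1-c_3\varepsilon)\Phi(t)$. Lemma 7(b) completes the proof, after decreasing $\varepsilon_0$ below $c_3/2$. ∎

### G. Proof of Proposition 8

Start the zero multipliers at zero. They remain zero near the equilibrium. Use the coordinates
$$y=\hat q-q^*,\qquad\zeta=(\xi_1-\varpi^2)/\varpi,\qquad\psi=2\varpi^2-\underline\lambda_1,\qquad w=(y_1,y_2,\zeta,\psi).$$
The first column of $Y$ is $(1+1/\varpi,-1/\varpi)$, and $\|Y\|=O(1/\varpi)$. So in a neighborhood of $w=0$ that depends on $\varpi$ but not on $\varepsilon\le1$, the update (3) reads
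$$w_{t+1}=w_t+\varepsilon\mathcal F(w_t)+O(\varepsilon\varpi\|w_t\|),$$
where
$$\mathcal F(w)=\big(-\zeta-\psi,\ \zeta,\ y_1,\ \min(y_1,0)+y_2\big).$$

Let $V(w)=y_1(\zeta-\psi)+y_2\zeta$. Along the flow $\dot w=\mathcal F(w)$, direct differentiation gives
$$\dot V=\psi^2+\max(y_1,0)^2.$$
Suppose $\dot V$ vanishes on $[0,2\pi]$. Then $\psi=0$, $y_1\le0$ and $\ddot y_1=-y_1$ on this interval. A sinusoid that is nonpositive over a full period is zero, so $y_1=0$, and then $w=0$. Since $\mathcal F$ is Lipschitz and positively homogeneous, compactness of the unit sphere gives $c_0>0$ with
$$V(w(2\pi))\ge V(w(0))+2c_0\|w(0)\|^2.$$

Let $L=\lceil2\pi/\varepsilon\rceil$. By Grönwall's inequality, there is an absolute constant $C$ such that $\|w_t\|\le C\|w_0\|$ for $t\le L$ and $\|w_L-w(2\pi)\|\le C(\varepsilon+\varpi)\|w_0\|$. This holds whenever $\|w_0\|\le\delta'$, where $\delta'>0$ depends only on $\varpi$. Fix $\varpi$ small. Then for all small $\varepsilon$,
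$$V(w_L)\ge V(w_0)+c_0\|w_0\|^2\qquad\text{whenever }\|w_0\|\le\delta'.$$

Choose $w_0$ arbitrarily small with $V(w_0)>0$. While $\|w_{iL}\|\le\delta'$, the value $V(w_{iL})$ grows by at least a fixed amount in each block of $L$ steps. So there is a first $i\ge1$ with $\|w_{iL}\|>\delta'$. At that time,
$$2\|y_{iL}\|\,\|w_{iL}\|\ge V(w_{iL})\ge c_0\|w_{(i-1)L}\|^2\ge c_0\|w_{iL}\|^2/C^2.$$
Hence $\|y_{iL}\|\ge\delta:=c_0\delta'/(2C^2)$. ∎

### H. Proof of the Claims in Remark 1

In this subsection $a,\tau,\nu,\rho,P_0,P$ are the quantities of [1, Lemma 5], $\kappa(\cdot)$ denotes a condition number, and $\mu',l'$ take their default values. Let $\eta=\beta/\alpha$ and $K=l'/\mu'=(l/\mu)\kappa$. The conditions of [1, Remark 6] imply
$$\alpha<\frac1\tau,\qquad\alpha<\frac\tau{2\nu^2\kappa(P_0)},\qquad\gamma\|X\|^2<\frac{\mu(1-\rho)^2}{4\kappa(P)(1+4l^2)}.$$

Bounding each squared maximum in the definition of $a$ from below by the product of its two arguments gives $a\ge20\eta\|Y\|K^2\kappa/\mu'$. Hence $\tau\le\mu'/(40K^2\kappa^2)$. The other definitions give
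$$\begin{gathered}
\nu^2\ge2(l'+c\|Y\|)^2+2\eta^2\|Y\|,\qquad\nu^2\ge8\eta^2/c^2,\\
\kappa(P_0)\ge1/\eta,\qquad\kappa(P)\ge\|Y\|/\eta,\qquad1-\rho\le\min\{\tau\alpha/2,\ \tau^2/(8\nu^2)\}.
\end{gathered}$$
The geometric mean of the two bounds on $\nu^2$ also gives $\nu^2\ge4\eta l'/c$. Substituting these estimates,
$$\begin{gathered}
\alpha<\frac1{160(l'+c\|Y\|)},\qquad\beta<\min\Big\{\frac\tau{4\|Y\|},\frac{\tau c}{8l'}\Big\}\le\min\Big\{\frac{\mu'}{160\|Y\|},\frac c{320}\Big\},\\
\gamma\|X\|^2<\min\Big\{\frac{\mu\tau\alpha}8,\frac{\beta\mu\tau}{64l^2\|Y\|}\Big\}\le\min\Big\{\frac{\alpha\mu\mu'}{320},\frac\beta{2560}\Big\}.
\end{gathered}$$
Thus (4) holds. Finally, $1-\rho\le\tau^2/(8\nu^2)\le1/(25600K^6\kappa^4)$, so
$$\gamma\|X\|^2<10^{-9}\mu K^{-12}\kappa^{-8}=10^{-9}\mu(\mu/l)^{12}\kappa^{-20}.\qquad∎$$
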